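# Black-Box Annealed Importance Sampling at the Rate of Perfect Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed importance sampling (AIS) gives a lower bound on the log marginal likelihood that holds however poorly its sampler mixes. In exchange, it needs transitions with a known invariant distribution or a known reversal. We remove this requirement. Black-box AIS makes $n$ calls to an arbitrary program that claims to sample Gaussian tilts of the posterior, and it sees only the returned points. Its estimate of the marginal likelihood is unbiased whatever the program does.

Suppose the posterior is smooth, its tilts satisfy a Poincaré inequality, and the program has Wasserstein error $n^{-1/2}$ per standardized coordinate. We prove that the bound is then within $\tilde O(d/n)$ of the truth in dimension $d$, and that even exact samples permit no better rate. The hidden logarithms do not involve $d$.

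Using stochastic gradient Langevin dynamics inside the box, we obtain a differentiable bound for well-conditioned log-concave posteriors. Its gap is $\tilde O((d+\sigma^2)/K)$ after $K$ gradients of variance $\sigma^2$, which we show is minimax optimal in $d$, $\sigma$ and $K$ jointly, up to logarithms. Accuracy of a sampler's last iterate is therefore enough to certify a marginal likelihood.

## 1 Introduction

AIS (Neal, 2001) comes with an unconditional guarantee. Its output is nonnegative and unbiased for the marginal likelihood (ML), so the expected logarithm is a lower bound on the log ML. A bad sampler makes the bound loose but never wrong. This makes it safe to use the bound for comparing models, or to maximize it over their parameters.

The guarantee depends on knowing how the sampler works. Classical AIS needs exactly invariant transitions. Differentiable AIS (DAIS; Zhang et al., 2021; Geffner and Domke, 2021) needs a computable forward-to-backward ratio for every internal step. For many samplers, all we know is that the final output is approximately right.

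Zhang et al. (2021) showed how much this distinction can matter. Stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) converges to the posterior. Yet DAIS with full momentum refreshment and the same noisy gradients is inconsistent, even for Bayesian linear regression. They explained that a sampler only has to get its last iterate right, whereas an annealing bound pays for every error along the way. They conjectured that fragility to gradient noise is inherent to AIS-style algorithms.

Their explanation raises a question that goes beyond gradient noise. *Can a sampler known only through its last iterate be turned into a bound that is always valid, and that is tight when the sampler is accurate?* We show that it can, at the best possible rate up to logarithms.

- **Validity.** Black-box AIS (BAIS) is unbiased for every measurable black box (Section 3). It needs no density, reversal, invariance or continuity.
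- **Tightness.** With an accurate box, $n$ calls give gap $\tilde O(d/n)$, the rate associated with AIS under perfect transitions. One exact posterior sample gives an equally tight upper bound. Log-concavity is not required (Theorem 1).
- **Gradient noise.** With SGLD in the box, the bound is differentiable and has gap $\tilde O((d+\sigma^2)/K)$. Each mini-batch is used once, and the noise needs only a finite variance (Theorem 2).
- **Optimality.** Both rates are optimal up to logarithms among all importance-weighted estimators (Theorem 3).

## 2 Background

### 2.1 Marginal Likelihood Estimation

Let $f=e^{-U}$ be the joint density of the data and the parameter $\theta\in\mathbb R^d$. The ML is $Z=\int f$ and the posterior is $p=f/Z$. We write $\varphi$ for the standard Gaussian density, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm.

If a random pair $(\theta,w)$ with $w>0$ satisfies $\mathbb E[wf(\theta)]\le Z$, then Jensen's inequality gives
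$$\mathcal L=\mathbb E[\log w-U(\theta)]\le\log Z .$$
We call $\log Z-\mathcal L$ the *gap*. Because $U$ enters linearly, replacing $U(\theta)$ by an independent mini-batch estimate leaves $\mathcal L$ unchanged.

### 2.2 Differentiable Annealed Importance Sampling

With full refreshment, a DAIS step draws $v\sim\varphi$ and applies the leapfrog map
$$y=\theta+\tfrac\eta2v,\qquad \hat v=v+\eta F(y),\qquad \theta'=y+\tfrac\eta2\hat v, \tag{1}$$
where $F$ is a force. It then multiplies $w$ by $\varphi(\hat v)/\varphi(v)$.

The force displaces $\theta$ by $\eta^2F/2$, while noise of variance $\sigma^2$ in the force costs $\eta^2\sigma^2/2$ in the bound. Progress and cost have the same order in $\eta$, so smaller steps do not help. This is the obstruction found by Zhang et al. (2021).

### 2.3 Gaussian Tilts

For $a\in[0,1]$, $t>0$ and $y\in\mathbb R^d$, define
$$\nu_{a,t,y}(\theta)\propto f(\theta)\exp\big(-|y-a\theta|^2/2t\big),\qquad \lambda=1+a^2/t .$$
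This is the posterior after one extra Gaussian observation. We denote its mean by $\mu=\mu_{a,t}(y)$. Let $p_{a,t}$ be the density of $a\Theta+\sqrt t\,N$, where $\Theta\sim p$ and $N\sim\varphi$ are independent. Then $\nabla\log p_{a,t}(y)=(a\mu-y)/t$.

We anneal along $p_s=p_{a(s),t(s)}$, where $t(s)=1/(1+e^s)$ and $a(s)=\sqrt{1-t(s)}$. This path runs from $\varphi$ at $s=-\infty$ to $p$ at $s=\infty$. With $\psi_s=\log p_s$, it is transported by the probability flow (Song et al., 2021):
$$b_s(x)=\tfrac{t(s)}2\big(x+\nabla\psi_s(x)\big),\qquad \partial_s\psi_s+\operatorname{div}b_s+\nabla\psi_s\cdot b_s=0. \tag{2}$$

## 3 Black-Box Annealed Importance Sampling

A *black box* is any measurable map $\mathcal B(a,t,y;\xi)\in\mathbb R^d$. We hope that its output has mean close to $\mu_{a,t}(y)$. The seed $\xi$ holds all of its randomness, including any mini-batches. Each call gets an independent seed and has no access to earlier inputs.

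Fix $n\ge3$ and a small constant $c_0$, chosen in Lemma 1. Put
$$T=2\log n,\quad h=2T/n,\quad s_k=-T+kh,\quad m=\lceil\log n\rceil,\quad \zeta=c_0/m^2 .$$
For $j=0,\dots,m$, define nodes and weights
$$u_j=\frac{\zeta}{m^2+1}\Big(1+\frac{m^2}2\big(1-\cos\tfrac{j\pi}m\big)\Big),\qquad c_j=\prod_{i\ne j}\frac{u_i}{u_i-u_j},\qquad\Lambda=\sum_j|c_j| .$$
Then $\sum_jc_jP(u_j)=P(0)$ for every polynomial $P$ of degree at most $m$, and $\Lambda<4$ (Appendix B.1).

> **Algorithm 1 (BAIS).** Draw $\theta_0\sim\varphi$ and set $w_0=1/\varphi(\theta_0)$. For $k=0,\dots,n-1$, with $a=a(s_k)$ and $t=t(s_k)$:
>
> 1. Draw $v\sim\varphi$. Draw $j$ with probability $|c_j|/\Lambda$, and set $\tau=\tau_j:=\sqrt{tu_j}$.
> 2. $y\leftarrow\theta_k+\tau v$
> 3. $X\leftarrow\mathcal B(a,t+\tau^2,y;\xi_k)$
> 4. $G\leftarrow\Lambda\operatorname{sign}(c_j)\,\frac t2\Big(y+\frac{aX-y}{t+\tau^2}\Big)$
> 5. $\hat v\leftarrow v-hG/\tau$
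> 6. $\theta_{k+1}\leftarrow y-\tau\hat v$ and $w_{k+1}\leftarrow w_k\,\varphi(\hat v)/\varphi(v)$
>
> Return $\hat Z=w_nf(\theta_n)$. The bound is $\mathcal L=\mathbb E\log\hat Z$.

The weight update is that of DAIS. The structural difference from (1) is the minus sign in line 6. The second drift undoes the first, so that $\theta_{k+1}=\theta_k+hG$.

To prove validity, fix all seeds and all indices $j$. Then $G$ is a measurable function of $y$. Lines 2, 5 and 6 are shears of $\mathbb R^{2d}$, and each preserves Lebesgue measure by Fubini's theorem. Hence
$$\iint\varphi(\hat v)F(\theta_{k+1})\,d\theta_k\,dv=\int F$$
for every $F\ge0$. By induction,
$$\mathbb E[w_kF(\theta_k)]=\int F\qquad(0\le k\le n). \tag{3}$$
In particular, **$\mathbb E\hat Z=Z$ and $\mathcal L\le\log Z$ for every target and every black box, even conditionally on the seeds.**

The sign also changes the effect of noise. One step adds
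$$h\,\frac{v\cdot G}\tau-\frac{h^2|G|^2}{2\tau^2} \tag{4}$$
to $\log w$. By Gaussian integration by parts, the first term estimates $h$ times the divergence of the mean velocity, without differentiating the box. The second term is the price of validity. The length $\tau$ need not shrink in proportion to $h$, so progress is of order $h$ while the price is of order $h^2$.

### 3.1 Upper Bounds

Suppose one exact posterior sample is available, as it is for simulated data (Grosse et al., 2015). Start Algorithm 1 from $\theta_0\sim p$ and $w_0=1/f(\theta_0)$. Use the times $s_k=T-kh$, and replace $h$ by $-h$ in line 5. Then (3) holds for $Zw_k$, so
$$\mathcal U=-\mathbb E\log\big(w_n\varphi(\theta_n)\big)\ge\log Z$$
for every black box.

## 4 Convergence Analysis

Assumptions are needed only for tightness.

**Assumption 1.** $U\in C^2(\mathbb R^d)$ and $\|\nabla^2U\|\le\kappa$, where $\kappa\ge2$. For some $\rho\ge1$, every tilt $\nu=\nu_{a,t,y}$ satisfies the Poincaré inequality $\operatorname{Var}_\nu F\le(\rho/\lambda)\,\mathbb E_\nu|\nabla F|^2$.

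If $\nabla^2U\succeq I$, the Poincaré condition holds with $\rho=1$. After rescaling, this includes Bayesian linear and logistic regression with Gaussian priors. By the Holley–Stroock argument, the condition also holds if one adds to such a $U$ a function of oscillation at most $\log\rho$. The posterior may then be multimodal.

Throughout, $C$ denotes constants that depend only on $\rho$. The notation $\tilde O$ treats $\kappa$ and $\rho$ as fixed and hides powers of $\log n$ or $\log K$.

### 4.1 Near-Optimal Convergence with a Black Box

The box is queried at distance about $\tau\sqrt d$ from the current state, which is far in high dimension. Even with a perfect box, the mean velocity therefore differs from $b_s$. With $a=a(s)$ and $t=t(s)$, it equals
$$\bar b_s(x)=\sum_jc_j\,\mathbb E_v\,b_{s,u_j}(x+\tau_jv),$$
where
$$b_{s,u}(y)=\tfrac t2\big(y+\nabla\psi_{s,u}(y)\big),\qquad\psi_{s,u}=\log p_{a,t(1+u)} .$$
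The signed weights $c_j$ extrapolate the smoothing back to zero. The next lemma says that this works with nodes that do not depend on $d$, although $U$ has only two derivatives.

**Lemma 1.** *Under Assumption 1, there is $c_0=c_0(\rho)\in(0,1]$ such that $e_s=\bar b_s-b_s$ satisfies*
$$\mathbb E_{p_s}\big[|e_s|^2+|\nabla e_s|^2\big]\le Cd/n^2\qquad\text{for all }s .$$

Each order of extrapolation introduces a Laplacian, and a direct bound on each Laplacian would lose a power of $d$. The proof avoids this loss because line 3 raises the noise level by exactly the variance added in line 2. All traces then combine into divergences with respect to the current density, and these obey dimension-free $L^2$ estimates.

**Theorem 1.** *Let Assumption 1 hold, and let $V\ge d+\mathbb E_p|\theta|^2$ and $A\ge1$. Suppose that, on every input with $t+a^2\ge1$, the output $X$ of the box satisfies*
$$\lambda\,\mathbb E|X-\mu|^2\le A(V+|y|^2),\qquad\lambda\,|\mathbb EX-\mu|^2\le\frac{A(V+|y|^2)}n . \tag{5}$$
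*If $n\ge A(\kappa\log n)^C$, then*
$$\mathcal L\le\log Z\le\mathcal U\qquad\text{and}\qquad\mathcal U-\mathcal L\le(\kappa\log n)^C\,\frac{AV}n .$$

Any sampler whose output law is within 2-Wasserstein distance $\sqrt{V/(\lambda n)}$ of the tilt satisfies (5) with $A=4\rho$. If $\mathbb E_p|\theta|^2=O(d)$, the gap is then $\tilde O(d/n)$. The sampler's errors may be systematic, and they may depend discontinuously on $y$. The theorem also applies when $n$ is much smaller than $d$.

### 4.2 Near-Optimal Convergence in the Stochastic Setting

Suppose now that $I\preceq\nabla^2U\preceq\kappa I$, and let $\theta_*$ minimize $U$. Each query uses a fresh mini-batch and returns $g(\theta)$ with
$$\mathbb Eg(\theta)=\nabla U(\theta),\qquad\mathbb E|g(\theta)-\nabla U(\theta)|^2\le\sigma^2+\kappa^2|\theta-\theta_*|^2 . \tag{6}$$
This contains the additive noise model of Zhang et al. (2021). After enlarging $\kappa$, it also covers the multiplicative noise of subsampled linear regression.

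**Theorem 2.** *Assume (6), and let $K\ge3$ satisfy $K\ge(\kappa\log K)^C$. There is an implementation of BAIS that makes at most $K$ gradient queries on every run and satisfies*
$$\mathcal U-\mathcal L\le(\kappa\log K)^C\;\frac{d+|\theta_*|^2+\sigma^2}K .$$
*Here $C$ is absolute. The estimate $\hat Z$ remains unbiased if the assumptions on $U$ and $g$ fail.*

The box is a randomized multilevel combination of last iterates of SGLD. The iterates are compositions of affine maps and calls to $g$. All random choices have laws that do not depend on the model. Thus $\log\hat Z$ has pathwise derivatives in the model parameters whenever $g$ and $U$ are differentiable.

Since $\mathbb E\hat Z=Z$, the gap equals $\mathbb E[\hat Z/Z-1-\log(\hat Z/Z)]$. Markov's inequality gives, for $\varepsilon\le1$,
$$\mathbb P\big(|\hat Z/Z-1|\ge\varepsilon\big)\le6(\log Z-\mathcal L)/\varepsilon^2 .$$
When $|\theta_*|^2=O(d)$, relative error $\varepsilon$ with constant probability therefore costs $\tilde O((d+\sigma^2)/\varepsilon^2)$ noisy gradients and one evaluation of $f$.

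### 4.3 Lower Bounds

Let $\mathcal C_d$ be the class of potentials with $I\preceq\nabla^2U\preceq3I$ and $|\theta_*|^2\le d$. An *importance-weighted estimator* is any adaptive randomized algorithm that outputs $(\theta,w)$ with $\mathbb E[wf(\theta)]\le Z$ for all $U\in\mathcal C_d$. We require this only when the oracle behaves as specified, which is much weaker than (3).

**Theorem 3.** *There is an absolute $c>0$ such that every importance-weighted estimator making at most $K\ge2$ oracle calls has, for some $U\in\mathcal C_d$, gap at least*

- *(a) $c\,d/K$, if the oracle returns exact samples from any requested tilt;*
- *(b) $c\min\{d,\sigma^2/K\}$, if it returns $\nabla U(\theta)+\mathcal N(0,\sigma^2I/d)$;*
- *(c) $c\,d/(K\log^7K)$, if it returns exact values and gradients and $d\ge\log_2(2K+2)$.*

Part (a) matches Theorem 1. Oracle (c) can simulate oracle (b), so (b) and (c) together match Theorem 2. For large $K$ with $K\ge\sigma^2/d$ and $d\ge\log_2(2K+2)$, the minimax gap from noisy gradients is thus $(d+\sigma^2)/K$, up to powers of $\log K$. In this sense, the fragility conjectured by Zhang et al. (2021) is not inherent.

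## 5 Related Works

Zhang et al. (2021) proved an $O(K^{-1/2})$ gap for full-batch DAIS on linear regression, together with the inconsistency result discussed above. Jankowiak and Phan (2022) enable subsampling through a fixed mini-batch or a surrogate likelihood. Their analysis leaves an error that does not vanish with $K$.

For well-conditioned log-concave targets and exact gradients, Ge et al. (2020) estimate $Z$ with $\tilde O(d^{4/3}/\varepsilon^2)$ queries and prove a lower bound of $d^{1-o(1)}/\varepsilon^{2-o(1)}$. Our dependence on $d$ meets their lower bound, while our dependence on $\kappa$ is worse than theirs. Theorem 3(c) adapts their construction with independent cells. Guo et al. (2025) analyze AIS without isoperimetry, at cost proportional to $\varepsilon^{-4}$, and also study estimators based on reverse diffusion. Chen et al. (2026) give sharp accuracy dependence for sampling with stochastic gradients. To our knowledge, no earlier method is both valid for arbitrary samplers and tight at the rate $d/n$.

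Several ingredients of BAIS are known.

- Transport along an annealing path goes back to Vaikuntanathan and Jarzynski (2008). Huang et al. (2024) estimate scores by sampling Gaussian tilts.
- Shears are the additive coupling layers of Dinh et al. (2015).
- Stochastic estimates of a flow's Jacobian appear in Grathwohl et al. (2019) and Peng and Gao (2026), where the velocity field is smooth and can be evaluated.
- Our SGLD box combines the multilevel couplings of Giles et al. (2020) with the randomization of Rhee and Glynn (2015).

The proof of Lemma 1 starts from a bound on all flattenings of cumulant tensors, which appears in OpenAI (2026). Appendix B.2 gives that argument with an explicit constant. That paper also controls derivatives along Gaussian flows by matrix composition and integration by parts, with polylogarithmic losses in $d$. Bounding a tensor network by orienting its edges is an idea of Mingo and Speicher (2012). Our estimate concerns iterates of the space-time heat generator. It has no logarithmic loss in $d$, and it tracks the growth in the order of differentiation.

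## 6 Conclusion

An approximate sampler for Gaussian tilts can be converted into a marginal likelihood bound without examining how it works. The bound is always valid. Under Assumption 1 it is, up to logarithms, as tight in the worst case as exact sampling would permit. With stochastic gradients, noise costs only what every importance-weighted estimator must pay.

These results are theoretical. We have not optimized the powers of $\kappa$ and $\log n$, and we have run no experiments. We also do not know whether the rate $d/n$ survives without a functional inequality.

## A Proofs

The *split norm* $\|\cdot\|_{\rm sp}$ of a tensor is the largest operator norm obtained by dividing its slots into two nonempty groups. Put
$$r(x)=V+|x|^2,\qquad \ell_s=\min\{e^s,1,\kappa e^{-s}\}+\zeta .$$
Appendix B derives the following estimates from Assumption 1. They hold for all $s$, all $x$ and all $0\le u\le\zeta$, with $t=t(s)$:
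$$\|\nabla^2\psi_{s,u}\|\le\rho/t,\qquad\|\nabla^j\psi_{s,u}\|_{\rm sp}\le2^jj!\,(\rho/t)^{j/2}\quad(j\ge2), \tag{7}$$
$$\|\nabla^2\psi_{s,u}\|\le\rho\kappa,\qquad|\nabla\psi_{s,u}|^2\le C\kappa^2r, \tag{8}$$
$$\|\nabla b_{s,u}\|\le C\ell_s,\qquad|\nabla b_{s,u}(x)-\nabla b_{s,u}(x')|\le C\kappa|x-x'|, \tag{9}$$
$$|\partial_s\psi_s|\le C\kappa^2e^{-|s|/2}r,\qquad t\,|\nabla\partial_s\psi_s|^2\le C\kappa^4r,\qquad|\partial_s^2\psi_s|\le C\kappa^3r . \tag{10}$$
Taking $a=0$ in Assumption 1 shows that $p$ satisfies a Poincaré inequality, so all its moments are finite. All functions that we integrate by parts have polynomial growth, so no boundary terms arise.

### A.1 Proof of Lemma 1

Fix $s$ and measure space in units of $\sqrt{t/\rho}$. Let $q_u$ be the rescaled version of $p_{a,t(1+u/\rho)}$, for $0\le u\le\rho\zeta$. In this subsection, $\psi=\log q_u$. Then $\partial_uq_u=\frac12\Delta q_u$, and (7) becomes
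$$\|\nabla^2\psi\|\le1,\qquad\|\nabla^j\psi\|_{\rm sp}\le2^jj! .$$
Let $D=\partial_u+\frac12\Delta$. We will show that, for every $k\ge1$,
$$\|D^k\nabla\psi\|_{L^2(q_u)}+\|\nabla D^k\nabla\psi\|_{L^2(q_u)}\le(Ck)^{3k}\sqrt d . \tag{11}$$

**Identities.** Subscripts on $\psi$ denote spatial derivatives, and repeated indices are summed. Define
$$\delta_lH=q_u^{-1}\partial_l(q_uH)=\partial_lH+\psi_lH,\qquad R=-\partial_u+\tfrac12\Delta+\psi_l\partial_l .$$
Then $D=\delta_l\partial_l-R$. The operators $\delta_l$ commute, and we write $\delta_J$ for their product over a set $J$ of slots. For a nonempty set $\alpha$ of slots, we have
$$R\psi_\alpha=-\tfrac12\sum_{\emptyset\ne S\subsetneq\alpha}\psi_{Sl}\,\psi_{(\alpha\setminus S)l},\qquad R(HH')=H'RH+HRH'+\partial_lH\,\partial_lH', \tag{12}$$
$$R\delta_l=\delta_lR,\qquad\partial_l\delta_JH=\delta_J\partial_lH-\sum_{\emptyset\ne S\subseteq J}(-1)^{|S|}\delta_{J\setminus S}(\psi_{Sl}H). \tag{13}$$

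The first identity follows by differentiating $\partial_u\psi=\frac12\Delta\psi+\frac12|\nabla\psi|^2$. In particular, $R\psi_i=0$. The second is the product rule. For the third, add the two relations
$$R\partial_lH=\partial_lRH-\psi_{li}\partial_iH,\qquad R(\psi_lH)=\psi_lRH+\psi_{li}\partial_iH .$$
For the fourth, write $\partial_l=\delta_l-\psi_l$ and use
$$\psi_l\,\partial_J(q_uH)=\sum_{S\subseteq J}(-1)^{|S|}\partial_{J\setminus S}(\psi_{Sl}\,q_uH).$$

**Diagrams.** A *diagram* is an ordered list of vertices, each carrying a tensor $\nabla^j\psi$ with $j\ge2$. Each slot is either free or contracted with a slot of a different vertex. One free slot is the *root*, and the other free slots are *outputs*.

A slot is *incoming* if it is the root or is contracted with an earlier vertex. Otherwise it is *outgoing*. We require every vertex to have at least one slot of each kind.

Read in order, a diagram $\Xi$ is a linear map from the root to the outputs. It is a composition of flattenings of the vertex tensors, each tensored with an identity. Its domain has dimension $d$, so
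$$|\Xi|\le\sqrt d\prod_{\text{vertices}}2^jj! . \tag{14}$$

A *term* is an expression $\delta_J\Xi$, in which $J$ is a set of outputs contracted with the indices of the $\delta$'s. Its *size* is the total number of slots plus $|J|$. Put $N=2k+5$, and define its *cost* as
$$(4N)^{|J|}\prod_{\text{vertices}}2^jj! .$$
The cost of a linear combination is the sum of the costs, weighted by the absolute values of the coefficients. We now describe how $\nabla$ and $R$ act on a term of size at most $N$.

**The gradient.** By (13), $\nabla$ produces terms of two kinds.

- It adds an output to an existing vertex. This multiplies the cost by $2(j+1)\le3j$, and these factors sum to at most $3N$.
- It appends a last vertex $\psi_{Sl}$, whose slots $S$ are incoming and whose slot $l$ is an output. These cost factors sum to at most
$$\sum_{i\ge1}\frac{N^i}{i!}(4N)^{-i}2^{i+1}(i+1)!=6 .$$

Thus $\nabla$ raises the size by one and does not raise $|J|$. It multiplies the cost by at most $3N+6\le4N-1$.

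**The operator $R$.** It commutes with $\delta_J$. By (12), it either joins two distinct vertices by a new edge, or splits one vertex into two vertices joined by a new edge. Joining clearly gives a diagram.

Splitting does too. The old vertex has slots of both kinds, and both parts are nonempty. Hence we can order the parts so that the first contains an incoming slot and the second an outgoing slot. We insert them consecutively in that order. The new edge supplies the other kind of slot to each.

Both operations raise the size by two. The cost factors for joining sum to at most $(3N)^2/2$. Those for splitting a vertex of degree $j$ sum to
$$\frac12\sum_{i=1}^{j-1}\binom ji\frac{4\,(i+1)!\,(j-i+1)!}{j!}=2\sum_{i=1}^{j-1}(i+1)(j-i+1)\le2j^3 .$$
So $R$ multiplies the cost by at most $3N^3$.

**Norm of a term.** We claim that a term of size at most $N$ has $L^2(q_u)$ norm at most $\sqrt d$ times its cost. We induct on $|J|$. The case $J=\emptyset$ is (14).

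Otherwise, write the term as $\delta_lH_l$. Here $H$ is a term with one fewer $\delta$, with size smaller by one, and with cost smaller by the factor $4N$. Two integrations by parts give
$$\mathbb E|\delta_lH_l|^2=\mathbb E\langle\partial_iH_l,\partial_lH_i\rangle-\mathbb E\,\psi_{il}\langle H_i,H_l\rangle\le\mathbb E|\nabla H|^2+\mathbb E|H|^2 .$$
The induction hypothesis applies to $H$ and to every term of $\nabla H$. Their costs total at most $4N$ times the cost of $H$. This proves the claim.

Now $D\psi_i=\delta_l\psi_{il}$ is a term of size $3$ and cost $32N$. Each further application of $D=\delta_l\partial_l-R$ raises the size by two. It multiplies the cost by at most $16N^2+3N^3\le6N^3$. All sizes in (11) are at most $2k+2\le N$, so (11) follows.

**Extrapolation.** Let $P_u=e^{u\Delta/2}$ and $\gamma(u)=P_u\nabla\log q_u$. Then $\gamma^{(k)}(u)=P_uD^k\nabla\psi$.

The operator $P_u$ commutes with $\nabla$. By Jensen's inequality, it is a contraction from $L^2(q_u)$ to $L^2(q_0)$. Hence (11) bounds $\gamma^{(k)}(u)$ in the norm
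$$\|H\|_*=\|H\|_{L^2(q_0)}+\|\nabla H\|_{L^2(q_0)} .$$
The weights $c_j$ are exact on polynomials of degree $m$. Taylor's formula with $k=m+1$ therefore gives
$$\Big\|\sum_jc_j\gamma(\rho u_j)-\gamma(0)\Big\|_*\le\Lambda\frac{(\rho\zeta)^k}{k!}(Ck)^{3k}\sqrt d\le4(C'c_0)^{m+1}\sqrt d ,$$
where $C'\ge1$ depends only on $\rho$. Choose $c_0=1/(eC')$. The right side is then at most $2\sqrt d/n$.

In the original units, $e_s$ equals $\frac12\sqrt{\rho t}$ times this difference, and $\nabla e_s$ equals $\rho/2$ times its gradient. ∎

### A.2 Proof of Theorem 1

We write $M$ for factors of the form $(\kappa\log n)^C$, which may change from line to line. Thus $1/\zeta\le M$, $t/\tau_j^2\le M$ and $h\le M/n$. The hypothesis on $n$ also gives $h\le1$.

Put $\ell_k=\ell_{s_k}$ and $r_k=\mathbb Er(\theta_k)$. Comparison with an integral gives $h\sum_k\ell_k\le\log\kappa+C$. Hence
$$\prod_k(1+Ch\ell_k)\le M. \tag{15}$$

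**Step 1: moments of $G$.** At step $k$, write $t'=t+\tau_j^2$. Then
$$G=\Lambda\operatorname{sign}(c_j)\Big[b_{s_k,u_j}(y)+\frac{ta}{2t'}(X-\mu)\Big].$$
Let $\beta_j(y)=\frac{ta}{2t'}(\mathbb EX-\mu)$, where the expectation is over the seed. We have $(ta/t')^2/\lambda\le t$. By (5) and (8),
$$\mathbb E|G|^2\le MAt\,r_k,\qquad\mathbb E|\beta_j(\theta_k+\tau_jv)|^2\le CAt\,r_k/n . \tag{16}$$
In particular, every $r_k$ is finite. Moreover,
$$\mathbb E[G\mid\theta_k]=\bar b_{s_k}(\theta_k)+\sum_jc_j\,\mathbb E_v\beta_j(\theta_k+\tau_jv).$$

**Step 2: the iterates track the exact flow.** Let $x(s)$ solve $x'=b_s(x)$ with
$$x(-T)=a(-T)\Theta+\sqrt{t(-T)}\,\theta_0 ,$$
where $\Theta\sim p$ is independent of everything else. By (2), $x(s)\sim p_s$. Put $W_k^2=\mathbb E|\theta_k-x(s_k)|^2$. Then $W_0^2\le2e^{-T}V$.

Differentiating the flow gives
$$x''=-(1-t)b_s+\tfrac t2\nabla\partial_s\psi_s+(\nabla b_s)b_s .$$
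By (8)–(10), $\mathbb E|x''|^2\le MV$. So one Euler step of the exact flow has $L^2$ defect at most $Mh^2\sqrt V$.

By (9), $\bar b_{s_k}$ is $C\ell_k$-Lipschitz. Lemma 1 bounds $\bar b_{s_k}-b_{s_k}$ at $x(s_k)$. Finally, $G-\mathbb E[G\mid\theta_k]$ has mean zero given $\theta_k$ and the whole path $x(\cdot)$. Together with (16), these facts give
$$W_{k+1}^2\le\Big((1+Ch\ell_k)W_k+hM\sqrt{Ar_k/n}\Big)^2+h^2MAr_k .$$
Young's inequality with parameter $h\zeta\le h\ell_k$ turns this into
$$W_{k+1}^2\le(1+Ch\ell_k)W_k^2+hMA\,r_k/n .$$

Now use $r_k\le3V+2W_k^2$. By the hypothesis on $n$, the extra coefficients $2hMA/n$ sum to at most one. Iterating with (15), and enlarging $C$ in that hypothesis if necessary, we get
$$W_k^2\le MAV/n\le V,\qquad r_k\le5V. \tag{17}$$

**Step 3: the running gap.** Define $\Gamma_k=-\mathbb E\log\big(w_k\,p_{s_k}(\theta_k)\big)$. Apply (3) to the function $p_{s_k}e^F$ and use Jensen's inequality. For every $F$ with $F(\theta_k)$ integrable, we obtain
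$$\mathbb E_{p_{s_k}}e^F\le1\quad\Longrightarrow\quad\mathbb EF(\theta_k)\le\Gamma_k . \tag{18}$$
Taking $F=0$ shows that $\Gamma_k\ge0$.

Write $s=s_k$. The function $t(\cdot)$ changes by at most a constant factor over one step. Hence (8) and (10) give
$$\psi_{s+h}(x+hG)\ge\psi_s(x)+h\partial_s\psi_s(x)+h\nabla\psi_s(x)\cdot G-Mh^2\big(r(x)+|G|^2/t\big).$$
Combining this with (4), (16) and (17), we find
$$\Gamma_{k+1}-\Gamma_k\le-h\,\mathbb E\Big[\partial_s\psi_s(\theta_k)+\Big(\nabla\psi_s(\theta_k)+\frac v\tau\Big)\cdot G\Big]+h^2MAV .$$

For a vector field $B$, write $\delta B=\operatorname{div}B+\nabla\psi_s\cdot B$. Define also
$$H_j(x)=\mathbb E_v\big[(\nabla\psi_s(x)+v/\tau_j)\cdot\beta_j(x+\tau_jv)\big].$$
Gaussian integration by parts, applied to the smooth fields $b_{s,u_j}$, shows that the bracket has conditional mean $\partial_s\psi_s+\delta\bar b_s+\sum_jc_jH_j$ given $\theta_k$. By (2), $\partial_s\psi_s+\delta b_s=0$. Therefore
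$$\Gamma_{k+1}-\Gamma_k\le h\,|\mathbb E\,\delta e_s(\theta_k)|+h\sum_j|c_j|\,|\mathbb EH_j(\theta_k)|+h^2MAV . \tag{19}$$
Both error terms would have mean zero if $\theta_k$ had law $p_s$. We control them through (18).

**Step 4: the bias of the box.** For any real $\eta$, consider the map
$$(x,v)\mapsto(x',v')=(x+\eta\beta_j,\;v-\eta\beta_j/\tau_j),$$
with $\beta_j$ evaluated at $x+\tau_jv$. As in Section 3, it preserves Lebesgue measure. So the ratio $p_s(x')\varphi(v')/\big(p_s(x)\varphi(v)\big)$ has mean one under $p_s\otimes\varphi$.

Bound the logarithm of this ratio from below using (8), and apply Jensen's inequality in $v$. This shows that (18) applies to
$$F(x)=\eta H_j(x)-\tfrac12\eta^2(\rho\kappa+\tau_j^{-2})\,\mathbb E_v|\beta_j(x+\tau_jv)|^2 .$$
Taking $\eta=\pm1/\zeta$ and using (16), we obtain
$$|\mathbb EH_j(\theta_k)|\le\zeta\Gamma_k+MAV/n . \tag{20}$$
No regularity of $\beta_j$ was used.

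**Step 5: the extrapolation error.** The matrix $\nabla e_s$ is symmetric, and (9) gives $\|\nabla e_s\|\le C\ell_k$. For $\eta=\pm1/(2C\ell_k)$, the map $x\mapsto x+\eta e_s(x)$ is therefore a diffeomorphism of $\mathbb R^d$. Hence
$$\int p_s(x+\eta e_s)\det(I+\eta\nabla e_s)\,dx=1 .$$
We have $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. With (8), this shows that (18) applies to
$$F=\eta\,\delta e_s-\eta^2\big(\tfrac12\rho\kappa|e_s|^2+|\nabla e_s|^2\big).$$

By (9), both $e_s$ and $\nabla e_s$ are $C\kappa$-Lipschitz in the norm $|\cdot|$. Comparing $\theta_k$ with $x(s_k)$ and using Lemma 1,
$$\mathbb E\big[|e_s(\theta_k)|^2+|\nabla e_s(\theta_k)|^2\big]\le Cd/n^2+C\kappa^2W_k^2\le MAV/n .$$
Since $|\eta|\le M$, it follows that
$$|\mathbb E\,\delta e_s(\theta_k)|\le C\ell_k\Gamma_k+MAV/n . \tag{21}$$

**Step 6: conclusion.** By (19)–(21),
$$\Gamma_{k+1}\le(1+Ch\ell_k)\Gamma_k+hMAV/n .$$
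Then (15) gives $\Gamma_n\le M(\Gamma_0+AV/n)$.

The density $p$ is continuous, and the upper Hessian bound on $U$ implies $p\le(\kappa/2\pi)^{d/2}$. By dominated convergence, $\psi_s$ converges pointwise to $\log\varphi$ as $s\to-\infty$ and to $\log p$ as $s\to\infty$. Integrating the first bound in (10) gives
$$|\psi_{-T}-\log\varphi|+|\psi_T-\log p|\le C\kappa^2r/n . \tag{22}$$
Thus $\Gamma_0\le MV/n$, and
$$\log Z-\mathcal L=\Gamma_n+\mathbb E\big[\psi_T(\theta_n)-\log p(\theta_n)\big]\le MAV/n .$$

For the reverse run, replace $w_k$ by $Zw_k$, and start the exact flow from $x(T)=a(T)\theta_0+\sqrt{t(T)}\,N$. Again $W_0^2\le2e^{-T}V$. The Taylor estimates and the two-sided bounds (20)–(22) do not depend on the direction of time. The same steps therefore give $\mathcal U-\log Z\le MAV/n$. ∎

### A.3 Proof of Theorem 2

Assumption 1 holds with $\rho=1$. Since $\mathbb E_p|\theta-\theta_*|^2\le d$, we may take $V=3(d+|\theta_*|^2+\sigma^2)$. Fix an input $(a,t,y)$ with $t+a^2\ge1$, and put $Q=V+|y|^2$.

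**Rescaling.** Let $\theta^\circ=ay/(t+a^2)$, so that $|\theta^\circ|\le|y|$. Define
$$\Phi(z)=-\log\nu_{a,t,y}\big(\theta^\circ+z/\sqrt\lambda\big).$$
Then $I\preceq\nabla^2\Phi\preceq\kappa I$, and
$$|\nabla\Phi(0)|=\lambda^{-1/2}\,|\nabla U(\theta^\circ)-\theta^\circ|\le C\kappa\sqrt Q .$$
By (6), one query estimates $\nabla\Phi(z)$ without bias and with variance at most $C\kappa^2(Q+|z|^2)$.

Let $Y$ be the Langevin diffusion with drift $-\nabla\Phi$ and noise $\sqrt2\,dB$, started at $0$. Let $z_\Phi$ minimize $\Phi$, so that $|z_\Phi|\le|\nabla\Phi(0)|$. Itô's formula gives $\mathbb E|Y-z_\Phi|^2\le|z_\Phi|^2+d$ at all times. Hence
$$\mathbb E|Y|^2\le C\kappa^2Q,\qquad\mathbb E|\nabla\Phi(Y)|^2\le C\kappa^4Q .$$
An increment of $Y$ over a time at most $\eta\le1$ therefore has second moment at most $C\kappa^4Q\eta$.

Let $\bar z=\sqrt\lambda(\mu-\theta^\circ)$ be the stationary mean. Synchronous coupling with a stationary copy gives, at time $m=\lceil\log n\rceil$,
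$$|\mathbb EY_m-\bar z|^2\le C\kappa^2Q/n^2 .$$

**Strong error of SGLD.** Let $\eta_0=1/\lceil C_1\kappa^2\rceil$ for a large absolute constant $C_1$. At level $l$, run SGLD from $0$ up to time $m$ with step $\eta=2^{-l}\eta_0$. Use the Brownian motion $B$ and fresh mini-batches. Call the last iterate $z^{(l)}$.

Let $\epsilon_i$ be the mean squared distance between the $i$th iterate and $Y_{i\eta}$. Three effects determine its evolution.

- The map $z\mapsto z-\eta\nabla\Phi(z)$ is $(1-\eta)$-Lipschitz.
- The Euler defect of $Y$ has second moment at most $C\kappa^6Q\eta^3$.
- The gradient noise is centered given $B$ and the past. Its second moment is at most $C(\kappa^4Q+\kappa^2\epsilon_i)$.

Using $((1-\eta)x+x')^2\le(1-\eta)x^2+x'^2/\eta$, we get
$$\epsilon_{i+1}\le(1-\eta)\epsilon_i+C\kappa^6Q\eta^2+C\kappa^2\eta^2\epsilon_i\le(1-\eta/2)\epsilon_i+C\kappa^6Q\eta^2 .$$
It follows that
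$$\mathbb E|z^{(l)}-Y_m|^2\le C\kappa^4Q\,2^{-l}. \tag{23}$$

**The box.** Let $L=\lceil\log_2n\rceil$. Draw $J=l$ with probability $2^{-l}$ for $1\le l\le L$, and set $J=0$ otherwise. Return $X=\theta^\circ+\hat z/\sqrt\lambda$, where
$$\hat z=z^{(0)}+\mathbf 1\{J\ge1\}\,2^J\big(z^{(J)}-z^{(J-1)}\big).$$
The expectation telescopes, so $\mathbb E\hat z=\mathbb Ez^{(L)}$. By (23),
$$|\mathbb E\hat z-\bar z|^2\le C\kappa^4Q/n,\qquad\mathbb E|\hat z-\bar z|^2\le C\kappa^4QL .$$
This is (5) with $A=C\kappa^4\log n$. The expected number of queries per call is at most
$$(m/\eta_0)(1+3L/2)\le C_2\kappa^2\log^2n .$$

**The budget.** Take $n=\lfloor K/(2C_2\kappa^2\log^2K)\rfloor$. The hypothesis on $K$ allows us to apply Theorem 1. This gives the stated bound with expected cost at most $K/2$.

The cost depends only on the $n$ levels $J$. Draw them in advance, and redraw until the cost is at most $K$. This conditions on an event of probability at least $\frac12$. Identity (3) holds for every fixed choice of levels. So unbiasedness is preserved, and the gap given the levels is nonnegative. Conditioning therefore at most doubles the gap of each run. ∎

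### A.4 Proof of Theorem 3

Draw $U$ from a prior on a finite subset of $\mathcal C_d$. Let $\mathcal F$ be any $\sigma$-field containing the algorithm's randomness and the oracle's answers. Write $p_U$ for the normalized density, and put $\bar p=\mathbb E[p_U(\theta)\mid\mathcal F]$.

Validity gives $\mathbb E[w\bar p]\le1$, so $\mathbb E\log(w\bar p)\le0$. The average gap is therefore at least $\mathbb E[\log\bar p-\log p_U(\theta)]$.

In both constructions below, $\log p_U(\theta)=\sum_i\Xi_i$. Given $\mathcal F$, the $\Xi_i$ are independent, and each takes values in an interval of length one. For such a variable, the inequality $e^x\ge1+x+x^2/3$ on $[-1,1]$ gives
$$\log\mathbb Ee^\Xi-\mathbb E\Xi\ge\tfrac14\operatorname{Var}\Xi .$$
Hence
$$\text{average gap}\ge\tfrac14\sum_i\mathbb E\operatorname{Var}(\Xi_i\mid\mathcal F). \tag{24}$$

**Parts (a) and (b).** Let $\omega(x)=(\cos x,\sin x)$, and take
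$$U(\theta)=\sum_{i=1}^d\big(\theta_i^2+\alpha_i\cdot\omega(\theta_i)\big),$$
where the $\alpha_i$ are independent and uniform on $\{\pm\eta\}^2$. For small $\eta$, we have $U\in\mathcal C_d$.

Let $\mathcal F$ be generated by the algorithm's randomness and the answers. The likelihood of each answer factorizes over coordinates. So the $\alpha_i$ remain independent given $\mathcal F$.

Change one $\alpha_i$ to $\alpha_i'$. The KL divergence between the two laws of one answer is at most $\frac12|\alpha_i-\alpha_i'|^2\le4\eta^2$ in case (a). This is because the tilts form an exponential family in $\alpha_i$ with $|\omega|=1$. In case (b), it is at most $4\eta^2d/\sigma^2$.

Choose $\eta^2=c'/K$ in case (a), and $\eta^2=c'\min\{1,\sigma^2/(dK)\}$ in case (b). By the chain rule, the mutual information between $\alpha_i$ and $\mathcal F$ is at most $4c'$. Take $c'$ small. By the Pinsker and Markov inequalities, with probability at least $\frac12$, all four values of $\alpha_i$ have posterior mass at least $\frac18$.

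Let $\Xi_i$ be the log density of coordinate $i$ at $\theta_i$. As a function of $\alpha_i$, it has Hessian of norm at most one. Its gradient at zero is $(e^{-1/4},0)-\omega(\theta_i)$, which has norm at least $1-e^{-1/4}>\frac15$ for every $\theta_i$.

Under the uniform law on $\{\pm\eta\}^2$, the variance of $\Xi_i$ is therefore at least $(\eta/5-\eta^2)^2$. On the event above, its posterior variance is at least half as large. Now (24) gives a gap of at least $c\,d\eta^2$.

**Part (c).** Let $q=\lceil\log_2(2K+2)\rceil$, and form $\lfloor d/q\rfloor$ disjoint blocks of $q$ coordinates. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. For each orthant $o\in\{\pm1\}^q$, put
$$\chi_o(x)=\prod_{i=1}^q\chi(q\,o_ix_i).$$
At most one of these functions is nonzero at any point, and $\|\nabla^2\chi_o\|\le Cq^3$. With independent uniform signs $\epsilon_{B,o}$ and $\eta=c'/q^3$, define
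$$U(\theta)=|\theta|^2+\eta\sum_B\sum_o\epsilon_{B,o}\,\chi_o(\theta_B).$$
For small $c'$, this potential lies in $\mathcal C_d$.

In each block, reveal the sign of an orthant containing each query point. Do the same for the output $\theta$. These signs determine all answers, as well as $U(\theta)$. Let $\mathcal F$ be generated by the revealed signs and the algorithm's randomness. At least $2^{q-1}$ signs per block remain independent and uniform given $\mathcal F$.

Up to an $\mathcal F$-measurable constant, the block's log density is $\Xi_B=-\log Z_B$, where
$$Z_B=1+\sum_o\mathbb E_{x\sim\mathcal N(0,I_q/2)}\big[e^{-\eta\epsilon_{B,o}\chi_o(x)}-1\big]\in[e^{-\eta},e^\eta].$$
Flipping one sign changes $Z_B$ by at least
$$2\eta\,\mathbb P(\chi_o(x)=1)\ge2\eta\,2^{-q}\Big(1-\frac2{q\sqrt\pi}\Big)^q\ge c\,\eta\,2^{-q}.$$
Hence $\operatorname{Var}(\Xi_B\mid\mathcal F)\ge c\,\eta^22^{-q}$. Since $2^q\le4K+4$, summing over the blocks in (24) gives $c\,d/(q^7K)$. ∎

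## B Other Derivations

### B.1 Extrapolation Weights

The $c_j$ are the Lagrange basis polynomials for the nodes $u_j$, evaluated at zero. Zero lies to the left of all nodes, so $\operatorname{sign}c_j=(-1)^j$.

The affine map sending $u_j$ to $\cos(j\pi/m)$ sends zero to $1+2/m^2$. Apply the extrapolation formula to the Chebyshev polynomial $T_m$, which equals $(-1)^j$ at $\cos(j\pi/m)$. This gives
$$\Lambda=T_m(1+2/m^2)\le T_m\big(\cosh(2/m)\big)=\cosh2<4 .$$

### B.2 Cumulant Bounds

Let $\nu$ have Poincaré constant at most one, and let $\Psi$ be its cumulant generating function. We show that
$$\|\nabla^j\Psi(0)\|_{\rm sp}\le2^jj!\qquad(j\ge2). \tag{25}$$
The argument is that of the all-split cumulant bound in OpenAI (2026).

Define symmetric tensors $\mathsf A_i(x)$ by
$$e^{\alpha\cdot x-\Psi(\alpha)}=\sum_{i\ge0}\langle\mathsf A_i(x),\alpha^{\otimes i}\rangle .$$
Then $\mathsf A_0=1$, and $\mathbb E_\nu\mathsf A_i=0$ for $i\ge1$. For a symmetric tensor $S$ with slices $S_l$, we have $\partial_l\langle\mathsf A_i,S\rangle=\langle\mathsf A_{i-1},S_l\rangle$. The Poincaré inequality and induction give $\mathbb E_\nu\langle\mathsf A_i,S\rangle^2\le|S|^2$.

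Hence $\mathsf M_{ii'}=\mathbb E_\nu[\mathsf A_i\otimes\mathsf A_{i'}]$ has operator norm at most one across its two groups of slots. Moreover,
$$\Psi(\alpha+\alpha')-\Psi(\alpha)-\Psi(\alpha')=\log\Big(1+\sum_{i,i'\ge1}\langle\mathsf M_{ii'},\alpha^{\otimes i}\otimes\alpha'^{\otimes i'}\rangle\Big).$$

Expand the logarithm and compare terms of bidegree $(i,i')$. This expresses $\nabla^{i+i'}\Psi(0)/(i!\,i'!)$ as a sum of tensor products of the $\mathsf M$'s, symmetrized within each group. The coefficients have absolute value at most one. The summands are indexed by pairs of compositions of $i$ and $i'$, so there are at most $2^{i+i'}$ of them. This proves (25).

### B.3 Estimates along the Annealing Path

Write $t'=t(1+u)$, $\psi=\psi_{s,u}$ and $\nu=\nu_{a,t',x}$. Since $t'+a^2\ge1$, the Poincaré constant of $\nu$ is at most $\rho t'$.

**Derivation of (7).** We have
$$\nabla^2\psi=a^2\operatorname{Cov}_\nu(\theta)/t'^2-I/t' . \tag{26}$$
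Its eigenvalues lie in $[-1/t',(\rho-1)/t']$. For $j\ge3$, the tensor $\nabla^j\psi$ is $(a/t')^j$ times the $j$th cumulant of $\nu$. Rescaling (25) gives (7).

**Derivation of (8).** Integration by parts under $\nu$ gives $\nabla\psi=-\mathbb E_\nu[\nabla U]/a$. Differentiating in $x$,
$$\nabla^2\psi=-\operatorname{Cov}_\nu(\nabla U,\theta)/t' .$$
The Cauchy–Schwarz and Poincaré inequalities give $\|\nabla^2\psi\|\le\rho\kappa$. The score $\nabla\psi$ has mean zero under $p_{a,t'}$, whose second moment is at most $2V$. Hence $|\nabla\psi(x)|\le\rho\kappa(|x|+\sqrt{2V})$.

**Derivation of (9).** By (26) and (8),
$$t\,\|I+\nabla^2\psi\|\le\min\big\{(\rho+1)a^2+u,\ (1+\rho\kappa)t\big\}. \tag{27}$$
Since $a^2\le\min\{e^s,1\}$ and $t\le e^{-s}$, this gives the first bound.

For the second, fix a unit vector $z$ and put $\tilde\theta=\theta-\mathbb E_\nu\theta$. Differentiate $z\cdot\nabla\psi=-\mathbb E_\nu[z\cdot\nabla U]/a$ twice in $x$. For a symmetric matrix $S$, this gives
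$$\langle\partial_z\nabla^2\psi,S\rangle=-\frac a{t'^2}\operatorname{Cov}_\nu\big(z\cdot\nabla U,\ \tilde\theta^\top S\tilde\theta\big).$$
By the Poincaré inequality, the two variances are at most $\rho t'\kappa^2$ and $4(\rho t')^2|S|^2$. Thus $|\partial_z\nabla^2\psi|\le C\kappa/\sqrt{t'}$. Multiplying by $t/2$ proves the claim.

**Derivation of (10).** Take $u=0$. By (27), $b_s$ is $C\kappa e^{-|s|}$-Lipschitz. Its mean under $p_s$ is $\frac{ta}2\mathbb E_p\theta$, and $ta\le e^{-|s|/2}$. Therefore $|b_s|\le C\kappa e^{-|s|/2}\sqrt r$. Together with (2) and (8), this gives the first bound.

For the other two, write (2) as $\partial_s\psi=-\frac t2H$, where $H=d+\Delta\psi+x\cdot\nabla\psi+|\nabla\psi|^2$. Direct differentiation gives
$$\nabla H=\nabla\Delta\psi+\nabla\psi+\nabla^2\psi\,(x+2\nabla\psi),$$
$$\Delta H=\Delta^2\psi+2\Delta\psi+2|\nabla^2\psi|^2+(x+2\nabla\psi)\cdot\nabla\Delta\psi,$$
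$$\partial_s^2\psi=-(1-t)\partial_s\psi+\tfrac{t^2}4\big(\Delta H+(x+2\nabla\psi)\cdot\nabla H\big).$$
Since $|I|=\sqrt d$, estimate (7) gives $|\nabla\Delta\psi|\le C\sqrt d\,t^{-3/2}$ and $|\Delta^2\psi|\le Cd\,t^{-2}$. Substituting these and (8) yields $t|\nabla\partial_s\psi|^2\le C\kappa^4r$ and $|\partial_s^2\psi|\le C\kappa^3r$.
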